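\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A sharp limit on past dependence in the recurrence criterion for diffusions whose switching generators share an invariant law}
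\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen and Yin proved that a linearizable diffusion with past-dependent switching among countably many modes is positive recurrent if an averaged growth rate is negative. Their hypotheses make the limiting switching chain strongly ergodic. This work asks when a spectral gap is enough. We consider affine, uniformly elliptic noise and bounded switching generators that share one invariant law and satisfy a drift condition on a ball. Let $\omega$ be the distance of the generator from its limit at infinity, and let $m$ be the number of past values that it reads. The criterion holds in every dimension if $\omega\ln m$ is bounded and vanishes at infinity. Boundedness alone does not suffice. For every memory length, and with $m$ growing as slowly as we please, we construct a transient scalar system in this class with a negative averaged rate, $\omega\to0$, and $\omega\ln m$ bounded. Its limiting chain is a pair of independent $M/M/1$ queues. If the invariant law is geometric, as for one queue, the criterion holds with no restriction on what is read from the past.
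\end{abstract}

\section{Introduction}\label{sec:int}
Models of queueing networks, populations, and markets often couple a continuous state $X(t)$ to a discrete mode $\alpha(t)$. In a switching diffusion, the mode selects the drift and the noise of $X(t)$, and $X(t)$ in turn affects the rates at which the mode changes. A basic question is whether the pair is positive recurrent. For finitely many modes and coefficients that are asymptotically linear, there is a convenient test: bound the growth rate of $\ln|X(t)|$ in mode $i$ by a number $c_i$, and check that
\begin{equation}\label{crit}
\sum_i\nu_ic_i<0,
\end{equation}
where $\nu$ is the invariant law of the switching generator at infinity; see \cite{YZ,ZY}.

Nguyen and Yin \cite{NY1,NY2} developed the theory for countably many modes and a generator $Q(\phi)$ that depends on a segment $\phi$ of the past of $X$. In \cite{NY3} they extended the test \eqref{crit} to this setting. They assume that $Q(\phi)$ converges to a generator $\hat Q$ at infinity, uniformly over the rows, and that all the $Q(\phi)$ have a common bounded Lyapunov function. This forces $\hat Q$ to be strongly ergodic, which excludes even the $M/M/1$ queue.

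Other results for infinitely many modes have different restrictions. The recurrence criteria of \cite{Sh} for infinitely many modes, and the ergodic theorems of \cite{LS}, concern switching that does not depend on $X$. The stability theorem \cite[Theorem 3.2]{NY4} allows a merely ergodic chain, but it has no memory and requires $\limsup_ic_i<0$. The coupling of \cite{XZZ} allows memory, under conditions that make the whole process strongly ergodic.

We ask whether strong ergodicity in \cite{NY3} can be lowered to a spectral gap. There is a familiar obstacle: a small perturbation may destroy the invariant law, as happens when a queue receives batches of $\eps^{-2}$ customers at rate $\eps$. We remove it by assuming that \emph{every} $Q(\phi)$ preserves $\nu$. The average in \eqref{crit} is then exact for every frozen past. We also assume bounded rates, affine and uniformly elliptic noise, and the Lyapunov condition of \cite{NY3} on one ball only.

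In this class the answer depends on how finely the past is read. Let $\omega(\phi)$ be the distance from $Q(\phi)$ to $\hat Q$, and suppose that $Q(\phi)$ is computed from $m(\phi)$ values of $\phi$.
\begin{itemize}
\item If $\omega\ln m$ is bounded and tends to $0$ at infinity, then \eqref{crit} implies positive recurrence (Theorem \ref{thm:rec}(a)). This covers memoryless switching and any finite number of discrete delays.
\item If $\nu$ is geometric, the conclusion holds for arbitrary past dependence (Theorem \ref{thm:rec}(b)).
\item If $\hat Q$ generates two independent $M/M/1$ queues, there are transient scalar systems satisfying \eqref{crit} with $\omega\to0$ and $\omega\ln m$ bounded. The memory may be arbitrarily short, and $m$ may grow arbitrarily slowly (Theorem \ref{thm:tr}).
\end{itemize}
In the transient system, the rates estimate the recent volatility of $X$ and so learn how the customers are divided between the queues. They then open reversible transitions that lead, from the estimated position, to longer queues. From $m$ samples they can gain a number of customers of order $\ln m$ per transition. The recurrence theorem shows that no other use of the samples does essentially better. To our knowledge, neither this threshold nor this separation between discrete delays and general past dependence has been observed before.

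Several ideas come from elsewhere. The closest counterexample we know is the transient adaptive Gibbs sampler of {\L}atuszy\'nski, Roberts and Rosenthal \cite{LRR}. Its kernels also share an invariant law and converge, but they have no spectral gap, and the adaptation sees the state directly. Our example is a form of Maxwell's demon. Proposition \ref{prop:occ} follows the pattern of the feedback inequality of Sagawa and Ueda \cite{SU}: an exponential bound with an information term, followed by Jensen's inequality. The mixture in Lemma \ref{lm:code} is a device from the coding and prediction of piecewise stationary sequences \cite{HW,Wi}.

Section \ref{sec:form} sets up the model. Section \ref{sec:rec} proves the recurrence theorem, and Section \ref{sec:tr} constructs the transient system. Two further examples are in Section \ref{sec:ex}, and Section \ref{sec:rem} notes what is left open. The lemmas are proved in the appendix.

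\section{Formulation}\label{sec:form}
Fix $r>0$ and a countable set $\M$ of modes. Let $\C=C([-r,0],\R^n)$ with the sup norm $\|\cdot\|$, and put
$$X_t=(X(t+s))_{-r\le s\le0},\qquad \br x=\sqrt{1+|x|^2},\qquad \D_R=\{\phi\in\C:\min|\phi|\ge R\}.$$
With $W$ a Brownian motion in $\R^d$, consider
\begin{equation}\label{sde}
dX(t)=b(X(t),\alpha(t))dt+\sigma(X(t),\alpha(t))dW(t),
\end{equation}
where $\alpha$ jumps from $i$ to $j\ne i$ at rate $q_{ij}(X_t)$. Write $q_i=-q_{ii}=\sum_{j\neq i}q_{ij}$, $Q=(q_{ij})$, and $A=\sigma\sigma^\top$. Under the assumptions below, there is a unique solution for each initial state $(\phi,i)$, and $(X_t,\alpha(t))$ is a strong Markov process \cite{NY1}. Its law is $\PP_{\phi,i}$ and the filtration is $(\F_t)$. The letter $C$ denotes constants that may change from line to line and do not depend on the initial state.

We shall use the standard likelihood formula for the jumps. Suppose that each rate is split into labelled parts, $q_{ij}=\sum_kq_{ij}^k$. A \emph{history} $\Gamma$ on $[0,T]$ is a finite list of jump times $u$, with their destinations and labels $k_u$. Integration $d\Gamma$ means summation over the number of jumps, the destinations and the labels, and Lebesgue integration over the ordered times. Under $\PP^\Gamma$, let $X$ solve \eqref{sde} with the deterministic mode path given by $\Gamma$. Conditioning on the successive jumps gives, for nonnegative functionals $\Phi$ of $(\Gamma,X,W)$ on $[0,T]$,
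\begin{equation}\label{lik}
\E_{\phi,i}\Phi=\int d\Gamma\;\E^\Gamma\Big[\Phi\,\exp\Big(-\int_0^Tq_{\alpha(t)}(X_t)dt\Big)\prod_{u}q^{k_u}_{\alpha(u-)\alpha(u)}(X_u)\Big].
\end{equation}

\section{Recurrence}\label{sec:rec}
\begin{defn}
The system is \emph{positive recurrent} if some product of a bounded subset of $\C$ and a finite subset of $\M$ is reached in finite mean time from every initial state. It is \emph{transient} if $|X(t)|\to\infty$ almost surely from every initial state.
\end{defn}

Fix a strictly positive probability $\nu$ on $\M$ and a number $M$. Let $\QQ$ be the set of conservative generators with $\sup_iq_i\le M$ and $\nu Q=0$.

\begin{asp}\label{a1}
Each $b(\cdot,i)$ is locally Lipschitz, $|b(x,i)|\le C\br x$, and $\sup_i|b(x,i)-b(i)x|=o(|x|)$ as $|x|\to\infty$. The $k$th column of $\sigma(x,i)$ is $\sigma_k(i)x+e_k(i)$. The matrices $b(i),\sigma_k(i)$ and the vectors $e_k(i)$ are bounded in $i$, and $A(x,i)\ge a_0\br x^2I$ for some $a_0>0$.
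\end{asp}

\begin{asp}\label{a2}
The entries of $Q(\phi)$ are continuous in $\phi$, and $Q(\phi)\in\QQ$ for all $\phi$. There are an irreducible $\hat Q\in\QQ$ and $\gamma>0$ such that $-(g,\hat Qg)_{L^2(\nu)}\ge\gamma\operatorname{Var}_\nu(g)$ for all $g\in L^2(\nu)$, and
$$\lim_{R\to\infty}\sup_{\D_R}\omega=0,\qquad\text{where }\ \omega(\phi)=\sup_i\sum_{j\ne i}|q_{ij}(\phi)-\hat q_{ij}|.$$
\end{asp}

\begin{asp}\label{a3}
There are $R_0>0$, a finite set $F\subset\M$, and a bounded $\eta:\M\to[0,\infty)$ such that $\sum_jq_{ij}(\phi)\eta_j\le-1$ whenever $i\notin F$ and $\|\phi\|\le R_0$.
\end{asp}

The growth rates in \eqref{crit} are those of \cite{NY3}. For a matrix $B$, let $\Lambda_B=\max_{|x|=1}x^\top Bx$ and $\rho_B=\min_{|x|=1}|x^\top Bx|$. Then
$$c_i=\Lambda_{b(i)}+\tfrac12\Lambda_{a(i)}-\sum_{k}\rho_{\sigma_k(i)}^2,\qquad a(i)=\sum_k\sigma_k(i)^\top\sigma_k(i).$$

\begin{defn}
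A Borel function $m:\C\to\{2,3,\dots\}$ is a \emph{sample count} for $Q$ if, for each $k\ge2$, there are a set $S_k\subset[-r,0]$ of at most $k$ points and a Borel map $Q_k:(\R^n)^{S_k}\to\QQ$ such that $Q(\phi)=Q_k(\phi|_{S_k})$ whenever $m(\phi)=k$.
\end{defn}

We work under one of the following two conditions.
\begin{itemize}
\item[(a)] $Q$ has a sample count $m$ such that $\kappa:=\omega\ln m$ is bounded and $\lim_{R\to\infty}\sup_{\D_R}\kappa=0$.
\item[(b)] $\sup_k\#\{i:2^{-k-1}<\nu_i\le2^{-k}\}<\infty$.
\end{itemize}
In case (b), no sample count is assumed. To treat both cases together, we then put $m\equiv2$, $S_k=\emptyset$, and $\kappa=\omega\ln2$. Assumptions \ref{a1}--\ref{a3} and one of (a), (b) are in force throughout this section.

\begin{lm}\label{lm:op}
{\rm(i)} If $|f|\le1$, $\sum_i\nu_if_i=0$, and $0<\theta\le\gamma/2$, then $\Pi_t=e^{t(\hat Q+\theta\operatorname{diag}f)}$ has norm at most $e^{2\theta^2t/\gamma}$ on $L^2(\nu)$.

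{\rm(ii)} There are $M_1<\infty$ and Borel maps $K_k$ from $(\R^n)^{S_k}$ to nonnegative matrices of norm at most $M_1$ on $L^2(\nu)$, such that $(q_{ij}(\phi)-\hat q_{ij})^+\le K_k(\phi|_{S_k})_{ij}$ whenever $i\ne j$ and $m(\phi)=k$.
\end{lm}

\begin{lm}\label{lm:loc}
For each $R$ there are $T_1,p_1>0$ with the following property. If $|\phi(0)|\le R$ and $i\in\M$, then with $\PP_{\phi,i}$-probability at least $p_1$, we have $\|X_t\|\le R_0$ and $\alpha(t)\in F$ throughout some closed subinterval of $(0,T_1]$ of length one.
\end{lm}

The next lemma bounds what the samples reveal about the modes. We split the jumps into \emph{regular} ones, of rate $q_{ij}\wedge\hat q_{ij}$, and \emph{extra} ones, of rate $(q_{ij}-\hat q_{ij})^+$. An extra jump at time $t$ receives the label $m(X_t)$. Let $t_1<t_2<\cdots$ be the times of the extra jumps and $m_1,m_2,\dots$ their labels. Let $J(t)$ count the jumps of both kinds in $[t-r-1,t)$. For a history $\Gamma$ on $[0,T]$ with $L$ extra jumps, put
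$$U=[0,T]\cap\bigcup_{l\le L}[t_l-r-1,t_l],\qquad \Sigma=\bigcup_{l\le L}(t_l+S_{m_l}).$$
Define $\widetilde\PP^\Gamma$ in the same way as $\PP^\Gamma$, but with the drift set to zero at times in $U$.

\begin{lm}\label{lm:code}
For each $\delta>0$ there is $B<\infty$ with the following property. Given $T$, $\phi$, and $(t_l,m_l)_{l\le L}$, there is a probability measure $\mu$ on $(\R^n)^\Sigma$ such that, for every history $\Gamma$ whose extra jumps have these times and labels,
$$\widetilde\PP^\Gamma\{X|_\Sigma\in\cdot\}\le e^{\delta T}\prod_{l\le L}m_l^{B(1+J(t_l))}\;\mu(\cdot).$$
\end{lm}

The point is that $\mu$ does not depend on the modes visited. This leads to a bound on how far the occupation measure of $\alpha$ can be moved from $\nu$.

\begin{prop}\label{prop:occ}
Let $f$ be bounded with $\sum_i\nu_if_i=0$, and let $\eps>0$. There is $C$ such that, for all $(\phi,i)$ and all bounded integer-valued stopping times $\zeta$,
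$$\E_{\phi,i}\int_0^\zeta f_{\alpha(t)}dt\le\eps\,\E_{\phi,i}\zeta+C\Big(1+\ln\frac1{\nu_i}+\E_{\phi,i}\int_0^\zeta\kappa(X_t)dt\Big).$$
\end{prop}

\begin{proof}
We may assume $|f|\le1$. Put $\theta=\min(\gamma/2,\gamma\eps/16)$ and $\delta=\theta\eps/16$. The function $\sigma^\top A^{-1}b$ is bounded by Assumption \ref{a1}. Let
$$Z(t)=\int_0^t(\sigma^\top A^{-1}b)(X(s),\alpha(s))\cdot dW(s),\qquad\Delta(t)=\sup_{(t-r-1)^+\le s\le t}|Z(t)-Z(s)|.$$
For a constant $H$ to be chosen, define the cost
$$\Psi(T)=\int_0^T\omega(X_t)dt+\sum_{t_l\le T}\big[H(1+J(t_l))\ln m_l+\Delta(t_l)\big].$$

\emph{Step 1.} We show that, if $H$ is large, then for all $T$
\begin{equation}\label{expo}
\E_{\phi,i}\exp\Big(\theta\int_0^Tf_{\alpha(t)}dt-\Psi(T)\Big)\le\nu_i^{-1/2}e^{\theta\eps T/4}.
\end{equation}
For $z\in(\R^n)^\Sigma$, let $K^l(z)$ be the matrix $K_{m_l}$ evaluated at $(z(t_l+s))_{s\in S_{m_l}}$, and put
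$$\pi(\Gamma,z)=\exp\Big(\int_0^T(\theta f_{\alpha(t)}-\hat q_{\alpha(t)})dt\Big)\prod_{u\text{ regular}}\hat q_{\alpha(u-)\alpha(u)}\prod_{l\le L}K^l(z)_{\alpha(t_l-)\alpha(t_l)}.$$
Since $q_j+\omega\ge\hat q_j$, formula \eqref{lik} and Lemma \ref{lm:op}(ii) bound the left side of \eqref{expo} by
\begin{equation}\label{hist}
\int d\Gamma\;\prod_lm_l^{-H(1+J(t_l))}\;\E^\Gamma\big[e^{-\sum_l\Delta(t_l)}\pi(\Gamma,X|_\Sigma)\big].
\end{equation}
With $t_0=0$, the set $U$ is the union of the nonoverlapping intervals $[t_{l-1}\vee(t_l-r-1),t_l]$. Hence $\int_UdZ\le\sum_l\Delta(t_l)$, and $U$ has length at most $(r+1)L$. By Girsanov's theorem,
$$e^{-\sum_l\Delta(t_l)}\le e^{-\int_UdZ}\le C_0^L\,\frac{d\widetilde\PP^\Gamma}{d\PP^\Gamma}$$
for a constant $C_0\ge1$. Choose $H'>1$ with $M_1\sum_{k\ge2}k^{-H'}\le\delta$, and set $H=B+\log_2C_0+H'$. By Lemma \ref{lm:code} and $m_l\ge2$, the integrand in \eqref{hist} is at most
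$$e^{\delta T}\prod_lm_l^{-H'}\int\pi(\Gamma,z)\mu(dz).$$

Now fix $(t_l,m_l)_{l\le L}$, which fixes $\mu$, and fix $z$. Integrate $\pi(\Gamma,z)$ over the regular jumps and the destinations of the extra jumps. By the Feynman--Kac formula and Lemma \ref{lm:op}, the result is
$$\big[\Pi_{t_1}K^1(z)\Pi_{t_2-t_1}\cdots K^L(z)\Pi_{T-t_L}\1\big](i)\le\nu_i^{-1/2}M_1^Le^{2\theta^2T/\gamma}.$$
Integrating over $z$, the labels and the times $t_l$, and summing over $L$, we bound \eqref{hist} by
$$\nu_i^{-1/2}e^{(\delta+2\theta^2/\gamma)T}\sum_{L\ge0}\frac{(\delta T)^L}{L!}.$$
This proves \eqref{expo}, because $2\delta+2\theta^2/\gamma\le\theta\eps/4$.

\emph{Step 2.} We estimate the mean cost. Extra jumps have intensity at most $\omega(X_t)$, and the cost of an extra jump at time $t$ is predictable. Put $G(t)=1+J(t)+\Delta(t)$. Since $\omega\le\kappa/\ln2$ and $\kappa$ is bounded, for every $\eps'>0$ we have
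$$\E\Psi(\zeta)\le C\,\E\int_0^\zeta\kappa(X_t)G(t)dt\le\eps'\,\E\int_0^\zeta G(t)^2dt+C_{\eps'}\,\E\int_0^\zeta\kappa(X_t)dt.$$
The jump rates and the integrand of $Z$ are bounded, so $\E[G(t)^2\mid\F_{(t-r-1)^+}]\le C$. Therefore
$$\E\int_0^\zeta G(t)^2dt\le\int_0^\infty\E\big[\1_{\{\zeta>t-r-1\}}G(t)^2\big]dt\le C(\E\zeta+r+1).$$
Taking $\eps'$ small gives
\begin{equation}\label{cost}
\E\Psi(\zeta)\le\frac{\theta\eps}2\E\zeta+C\Big(1+\E\int_0^\zeta\kappa(X_t)dt\Big).
\end{equation}

\emph{Step 3.} Summing \eqref{expo} over the possible values of $\zeta$ yields
$$\E\exp\Big(\theta\int_0^\zeta f_{\alpha(t)}dt-\Psi(\zeta)-\frac{\theta\eps}2\zeta\Big)\le\nu_i^{-1/2}\sum_{T=0}^\infty e^{-\theta\eps T/4}.$$
Jensen's inequality and \eqref{cost} complete the proof.
\end{proof}

\begin{thm}\label{thm:rec}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, that $\sum_i\nu_ic_i<0$, and that {\rm(a)} or {\rm(b)} holds. Let $\tau$ be the first integer $k\ge1$ with $\|X_k\|\le R_0$ and $\alpha(k)\in F$. Then
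\begin{equation}\label{ret}
\E_{\phi,i}\tau\le C\Big(1+\ln\br{\phi(0)}+\ln\frac1{\nu_i}\Big).
\end{equation}
In particular, the system is positive recurrent. It has a unique invariant probability measure, to which the law of $(X_t,\alpha(t))$ converges in total variation from every initial state.
\end{thm}

\begin{rem}
Theorem 3.1 of \cite{NY3} imposes the inequality of Assumption \ref{a3} on all of $\C$. Here it is needed on one ball, and $\hat Q$ need not be strongly ergodic. On the other hand, \cite{NY3} allows more general noise and does not assume a common invariant law. Neither theorem contains the other.
\end{rem}

\begin{proof}[Proof of Theorem {\rm\ref{thm:rec}}]
Let $\lambda=-\sum_i\nu_ic_i$ and $V(x)=\ln\br x$. The generator $\mathcal L_i$ of the diffusion in mode $i$ satisfies
$$\mathcal L_iV(x)=\frac{x^\top b(x,i)}{\br x^2}+\frac{\trace A(x,i)}{2\br x^2}-\frac{x^\top A(x,i)x}{\br x^4}\le c_i+\Xi(x),$$
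where $\Xi\ge0$ is bounded and vanishes at infinity. Take $\zeta=\tau\wedge T$ with $T$ an integer. Apply It\^o's formula to $V\ge0$, and Proposition \ref{prop:occ} with $f=c+\lambda$ and $\eps=\lambda/4$. This gives
$$\frac{3\lambda}4\E\zeta\le V(\phi(0))+C\Big(1+\ln\frac1{\nu_i}\Big)+\E\int_0^\zeta\big[C\kappa(X_t)+\Xi(X(t))\big]dt.$$
The last integrand is bounded, and for a large $R$ it is at most $\lambda/4$ when $X_t\in\D_R$. Letting $T\to\infty$, we obtain
\begin{equation}\label{pre}
\E\tau\le C\Big(1+V(\phi(0))+\ln\frac1{\nu_i}+\E\int_0^\tau\1_{\{X_t\notin\D_R\}}dt\Big).
\end{equation}

Take $T_1,p_1$ from Lemma \ref{lm:loc}, and define
$$\tau_1=\inf\{t\ge0:|X(t)|\le R\},\qquad\tau_{k+1}=\inf\{t\ge\tau_k+T_1:|X(t)|\le R\}.$$
A closed interval of length one contains an integer. Hence the strong Markov property gives $\PP\{\tau_k<\tau\}\le(1-p_1)^{k-1}$. If $t>r$ and $X_t\notin\D_R$, then $t\in[\tau_k,\tau_k+T_1+r]$ for some $k$. The last expectation in \eqref{pre} is therefore at most $r+(T_1+r)/p_1$, and \eqref{ret} follows.

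For convergence we use \cite[Lemma 3.6]{NY2}. Its hypothesis (H1) is that each $A(\cdot,i)$ is uniformly elliptic on compact sets, and that some mode can be reached from every mode by transitions each of which has positive rate at some $\phi$. This holds here, because $\hat Q$ is irreducible and $\omega$ vanishes at infinity. Its conclusion is that the chain $(X_k,\alpha(k))$ is irreducible and aperiodic, and that products of bounded sets and finite sets are petite. By \eqref{ret}, such a set is reached from everywhere and has bounded mean return times. The chain is thus positive Harris recurrent and converges in total variation, from every state, to its unique invariant law $\mu^*$ \cite[Theorems 10.4.10 and 13.3.3]{MT}. By uniqueness, $\mu^*$ is invariant in continuous time. The distance to $\mu^*$ is nonincreasing in $t$, which finishes the proof.
\end{proof}

\section{Transience}\label{sec:tr}
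We now show that the decay of $\omega\ln m$ in (a) cannot be dropped. Let $\M=\{0,1,\dots\}^2$, and call $|i|=i_1+i_2$ the \emph{level} of $i=(i_1,i_2)$. Under $\hat Q$, each coordinate increases by one at rate $1$ and, when positive, decreases by one at rate $2$. This chain is reversible for $\nu_i=2^{-|i|-2}$. Its spectral gap is that of one such queue, namely $(\sqrt2-1)^2$; see \cite{Ch}. Put
$$v_i=1+\frac{i_1}{|i|+1},\qquad c_{(0,0)}=-7,\qquad c_i=1\ \text{ for }i\ne(0,0),$$
and consider the scalar equation
\begin{equation}\label{ex}
dX(t)=\big(c_{\alpha(t)}+\tfrac12v_{\alpha(t)}\big)X(t)dt+\sqrt{v_{\alpha(t)}}\,\big(X(t)dW_1(t)+dW_2(t)\big).
\end{equation}
Assumption \ref{a1} holds, the $c_i$ are the growth rates of Section \ref{sec:rec}, and $\sum_i\nu_ic_i=-1$. The process $Y=\arsinh X$ satisfies
\begin{equation}\label{Y}
dY(t)=c_{\alpha(t)}\tanh Y(t)\,dt+\sqrt{v_{\alpha(t)}}\,dW_0(t)
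\end{equation}
for a scalar Brownian motion $W_0$. Its realized variance over $32^k$ equal steps is $\hat v_k(X_t)$, where
$$\hat v_k(\phi)=\frac1r\sum_{l=1}^{32^k}\Big(\arsinh\phi\big(-\tfrac{lr}{32^k}\big)-\arsinh\phi\big(-\tfrac{(l-1)r}{32^k}\big)\Big)^2.$$

\begin{lm}\label{lm:rv}
There is $C_r$, depending only on $r$ and not on the switching rule, such that for $t\ge r$
$$\E\Big[\Big(\hat v_k(X_t)-\frac1r\int_{t-r}^tv_{\alpha(s)}ds\Big)^2\,\Big|\,\F_{t-r}\Big]\le C_r32^{-k}.$$
\end{lm}

\begin{thm}\label{thm:tr}
Let $r>0$, and let $\bar m:[0,\infty)\to[2,\infty)$ tend to infinity. There is a switching generator $Q(\phi)$ for \eqref{ex} with the following properties.
\begin{enumerate}
\item[\rm(i)] Every $Q(\phi)$ is reversible for $\nu$, has total rates at most $8$, and has spectral gap at least $(\sqrt2-1)^2$.
\item[\rm(ii)] Assumption \ref{a2} holds with the above $\hat Q$, and Assumption \ref{a3} holds for every $R_0$.
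\item[\rm(iii)] $Q$ has a sample count with $m(\phi)\le\bar m(|\phi(0)|)$ and $\omega\ln m\le C_*e^{8r}$, where $C_*$ is an absolute constant.
\item[\rm(iv)] The system is transient. From every initial state, $t^{-1}\ln|X(t)|\to1$ with positive probability.
\end{enumerate}
\end{thm}

\begin{rem}
This system satisfies every hypothesis of \cite[Theorem 3.1]{NY3} except Assumption 3.2 of that paper, and it satisfies that assumption on each bounded subset of $\C$.

The bound in (iii) can be made arbitrarily small at any given $r$. Apply the theorem with memory $\eps r$, and pass to $(X(\eps t),\alpha(\eps t))$. The memory becomes $r$, while the generators and the $c_i$ are multiplied by $\eps$. Hence no universal positive constant can replace the limit $0$ in (a).
\end{rem}

\begin{proof}[Proof of Theorem {\rm\ref{thm:tr}}]
\emph{Step 1: the rates.} Put $p=e^{-8r}/2$ and $\beta=5/p$. Choose an integer $k_0$ with
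\begin{equation}\label{k0}
k_0\ge2\beta,\qquad5\beta2^{-k_0}\le1,\qquad C_r2^{1-k_0}\le p.
\end{equation}
For $k\ge k_0$, let
$$\chi_k(\phi,i)=\1_{\{|i|\ge4^k\}}\min\big\{1,\,(2-4^k|\hat v_k(\phi)-v_i|)^+\big\}.$$
For pairs with $|j|=|i|+k$, define
$$g^k_{ij}(\phi)=\frac\beta k\,\frac{\chi_k(\phi,i)}{|j|+1},\qquad g^k_{ji}(\phi)=2^kg^k_{ij}(\phi).$$
All other entries of $g^k$ are zero. Since $\nu_i=2^k\nu_j$ for these pairs, $g^k(\phi)$ is in detailed balance with $\nu$.

Level $\ell$ has $\ell+1$ states. Thus the total upward rate of $g^k$ from $i$ is $(\beta/k)\chi_k(\phi,i)$. On a level $\ell\ge4^k$, the values $v_i$ are spaced $1/(\ell+1)$ apart. So $\chi_k(\phi,i)>0$ for at most $4^{1-k}(\ell+1)+1\le5\cdot4^{-k}(\ell+1)$ of its states. Consequently,
\begin{equation}\label{down}
\text{the total downward rate of $g^k$ from any state is at most }5\cdot2^{-k}\beta/k.
\end{equation}
In particular, the row sums of $g^k$ are at most $2\beta/k\le1$.

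Choose a strictly increasing sequence $y_k\ge16^k$, $k\ge k_0$, such that $\bar m\ge32^k+1$ on $[\sinh y_k,\infty)$. Let $w_k$ be the piecewise linear hat function on $[y_k,y_{k+2}]$ with $w_k(y_{k+1})=1$. Then $\sum_kw_k\le1$, with equality on $[y_{k_0+1},\infty)$, and
\begin{equation}\label{act}
w_k(y)>0\quad\text{implies}\quad 4^k\le\sqrt y.
\end{equation}
For $i\ne j$, set
\begin{equation}\label{rates}
q_{ij}(\phi)=\hat q_{ij}+\frac{\nu_j}{1+\phi(0)^2}+\sum_{k\ge k_0}w_k(|\arsinh\phi(0)|)\,g^k_{ij}(\phi).
\end{equation}
We call the jumps due to the middle term \emph{resets}.

\emph{Step 2: properties {\rm(i)--(iii)}.} The entries of $Q$ are continuous, and its total rates are at most $6+1+1$. Each term of \eqref{rates} is reversible for $\nu$. Since $q_{ij}\ge\hat q_{ij}$ for $i\ne j$, comparison of Dirichlet forms gives the gap in (i). Because of the resets, Assumption \ref{a3} holds with $F=\{(0,0)\}$ and $\eta=4(1+R_0^2)\1_{\M\setminus F}$.

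Let $k$ be the largest index with $y_k<|\arsinh\phi(0)|$, and put $m(\phi)=32^k+1$. Only $w_{k-1}$ and $w_k$ can contribute to \eqref{rates}. The grids are nested, so $Q(\phi)$ is unchanged when $\phi$ is replaced by its linear interpolation on the grid of $\hat v_k$. Also,
$$\omega(\phi)\le\frac{2\beta}{k-1}+\cosh^{-2}(16^k).$$
If there is no such $k$, put $m(\phi)=2$. In that case $Q(\phi)$ depends only on $\phi(0)$, and $\omega(\phi)\le1$. Thus $m$ is a sample count, $\omega(\phi)\to0$ as $|\phi(0)|\to\infty$, and $\omega\ln m$ is at most an absolute multiple of $\beta$. This proves (ii) and (iii).

\emph{Step 3: the volatility is often read correctly.} Let
$$G_t=\{|\hat v_k(X_t)-v_{\alpha(t)}|\le4^{-k}\text{ for all }k\ge k_0\}.$$
Given $\F_{t-r}$, there is no jump in $(t-r,t]$ with probability at least $e^{-8r}=2p$. Lemma \ref{lm:rv}, Chebyshev's inequality, and \eqref{k0} therefore give
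\begin{equation}\label{good}
\PP(G_t\mid\F_{t-r})\ge2p-\sum_{k\ge k_0}C_r2^{-k}\ge p,\qquad t\ge r.
\end{equation}
For $l\ge1$, let $I_l=\beta\int_{lr}^{(l+1)r}\1_{G_s}ds$. By \eqref{good}, $\E[I_l\mid\F_{(l-1)r}]\ge5r$. Let $N_1(t)$ and $N_2(t)$ be the sums of $I_l-\E[I_l\mid\F_{(l-1)r}]$ over the odd and the even $l$ with $(l+1)r\le t$. Each is a martingale in its own filtration, with second moment at most $\beta^2rt$, and
\begin{equation}\label{freq}
\beta\int_0^t\1_{G_s}ds\ge5t-10r+N_1(t)+N_2(t).
\end{equation}

\emph{Step 4: escape from a distant state.} Let $a>\max(8,50r,2y_{k_0+1})$ be an integer. Start from any $(\phi,i)$ with $Y(0)\in[a,a+1]$ and $|i|=a$. Let $\varrho$ be the first time $t$ at which a reset occurs, or
\begin{equation}\label{exit}
|Y(t)-Y(0)-t|\ge\frac{a+t}2,\qquad\text{or}\qquad|\alpha(t)|\le\frac{a+t}2.
\end{equation}
We claim that $\PP\{\varrho=\infty\}\ge1/2$ if $a$ is large.

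For $t<\varrho$, we have $(a+t)/2\le Y(t)\le2(a+t)$ and $c_{\alpha(t)}=1$. The reset rate is at most $\cosh^{-2}Y(t)\le4e^{-a-t}$. So a reset occurs by time $\varrho$ with probability at most $4e^{-a}$. Similarly, $1-\tanh Y(t)\le2e^{-a-t}$. With $N_3(t)=\int_0^{t\wedge\varrho}\sqrt{v_{\alpha(s)}}\,dW_0(s)$, equation \eqref{Y} gives
\begin{equation}\label{Yb}
|Y(t)-Y(0)-t|\le2e^{-a}+|N_3(t)|,\qquad t\le\varrho.
\end{equation}

For $t<\varrho$ we also have $\sum_kw_k(Y(t))=1$ and $|\alpha(t)|\ge\sqrt{Y(t)}$. By \eqref{act}, on $G_t$ we get $\chi_k(X_t,\alpha(t))=1$ for every $k$ with $w_k(Y(t))>0$. The upward jumps of the $g^k$ therefore contribute at least $\beta\1_{G_t}$ to the drift of the level. Their downward jumps contribute at least $-1$, by \eqref{down} and \eqref{k0}. The jumps of $\hat Q$ contribute at least $-2$. Let $N_4$ be the compensated sum of the level changes other than resets, stopped at $\varrho$. By \eqref{act}, its predictable quadratic variation grows at rate at most $6+2\beta\sqrt{2(a+t)}$. If no reset occurs by time $\varrho$, then \eqref{freq} yields
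\begin{equation}\label{level}
|\alpha(t)|\ge a+2t-10r+N_1(t)+N_2(t)+N_4(t),\qquad t\le\varrho.
\end{equation}

Each of the four martingales satisfies $\E N_j(t)^2\le C(a+t)^{3/2}$, with $C$ independent of $a$. Doob's inequality on the ranges $2^la\le a+t\le2^{l+1}a$ gives
$$\PP\Big\{|N_j(t)|>\frac{a+t}{10}\text{ for some }t\Big\}\le\sum_{l\ge0}\frac{100\,C(2^{l+1}a)^{3/2}}{(2^la)^2}\le\frac{C'}{\sqrt a}.$$
Fix $a$ so large that, with probability at least $1/2$, no reset occurs by time $\varrho$ and $|N_j(t)|\le(a+t)/10$ for all $j$ and $t$. On this event, \eqref{Yb} and \eqref{level} rule out both inequalities in \eqref{exit} at a finite time $\varrho$. This proves the claim. Since $N_3(t)/t\to0$ almost surely, \eqref{Yb} shows that $Y(t)/t\to1$ on $\{\varrho=\infty\}$.

\emph{Step 5: arbitrary initial states.} Fix $R$ and let $|\phi(0)|\le R$. Under any $\PP^\Gamma$, the process $Y$ has drift bounded by $7$ and a deterministic variance coefficient in $[1,2]$. By Girsanov's theorem and Doob's inequality, there are $\delta,y^*>0$, depending only on $R$ and $a$, such that
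$$\PP^\Gamma\Big\{Y(1)\in[a,a+1],\ \sup_{[0,1]}|Y|\le y^*\Big\}\ge\delta.$$
Apply \eqref{lik} to the histories on $[0,1]$ with a single jump, to $(a,0)$, or with no jump if $i=(a,0)$. It shows that at time $1$ the process is in a starting state of Step 4 with probability at least $\delta e^{-8}\nu_{(a,0)}\cosh^{-2}y^*$. Hence the event $E=\{t^{-1}\ln|X(t)|\to1\}$ has probability at least some $p_R>0$, uniformly over $|\phi(0)|\le R$ and $i\in\M$.

Finally, let $E_T$ be the event that $|X(t)|\le R$ for some $t\ge T$. From any initial state, the strong Markov property gives $p_R\PP(E_T)\le\PP(E\cap E_T)$. The right side tends to zero as $T\to\infty$. Since $R$ is arbitrary, $|X(t)|\to\infty$ almost surely.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{exm}
Discretizing the memory can change the long-time behavior at every mesh size. Take $Q$ from Theorem \ref{thm:tr}. Let $\phi^N$ be the linear interpolation of $\phi$ on the grid $\{-lr/N:0\le l\le N\}$, and put $Q^N(\phi)=Q(\phi^N)$. Then $Q^N(\phi)\to Q(\phi)$ entrywise for every $\phi$. Since $\phi^N(0)=\phi(0)$, Assumptions \ref{a2} and \ref{a3} still hold, and $N+1$ is a sample count. By Theorem \ref{thm:rec}(a), equation \eqref{ex} with generator $Q^N$ is positive recurrent for every $N$. With generator $Q$ it is transient.
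\end{exm}

\begin{exm}
The second queue is essential. Let $\M=\{0,1,\dots\}$ and $\nu_i=2^{-i-1}$, so that (b) holds. Let $u_i:\C\to[0,2]$ be any continuous functionals such that $\sup_i\sup_{\D_R}|u_i-1|\to0$ as $R\to\infty$. For $j\neq i$, put
$$q_{ij}(\phi)=u_i(\phi)\1_{\{j=i+1\}}+2u_j(\phi)\1_{\{j=i-1\}}+(1-\|\phi\|)^+\nu_j.$$
Assumptions \ref{a2} and \ref{a3} hold. The limit $\hat Q$ is an $M/M/1$ queue, which is not strongly ergodic, so \cite[Theorem 3.1]{NY3} does not apply. By Theorem \ref{thm:rec}(b), every equation satisfying Assumption \ref{a1} and \eqref{crit} is positive recurrent under this switching, whatever the $u_i$ read from the past.
\end{exm}

\section{Final Remarks}\label{sec:rem}
Under Assumptions \ref{a1}--\ref{a3}, a bounded sample count preserves the averaged criterion, while no unbounded allowance of samples does so in general. The boundary between the two behaviors is at $\omega\asymp1/\ln m$. This sharpness concerns the class of systems; condition (a) is not necessary for an individual system.

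Two questions are left open. The logarithm in Lemma \ref{lm:code} uses the fact that affine noise has finitely many parameters, and we do not determine the threshold for noise that is only asymptotically linear. We also do not know whether (b) is necessary for a law $\nu$ to tolerate arbitrary past dependence.

\appendix
\section{Appendix}
\subsection{Preliminary Results}
Let $\vartheta(i)=(\sigma_k(i),e_k(i))_{k\le d}$, and let $\Theta$ be the closure of $\{\vartheta(i):i\in\M\}$. This is a compact subset of a Euclidean space, and the ellipticity bound of Assumption \ref{a1} holds throughout it. For $0<h\le1$ and a deterministic piecewise constant path $\vartheta:[0,h]\to\Theta$, consider
$$d\xi(t)=\sum_k\big(\sigma_k(t)\xi(t)+e_k(t)\big)dW_k(t),\qquad\xi(0)=x.$$
Let $\bar p(h,x,\cdot)$ be the probability density on $\R^n$ proportional to $y\mapsto\big\langle(y-x)/(\sqrt h\br x)\big\rangle^{-n-1}$.

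\begin{lm}\label{lm:dens}
The vector $\xi(h)$ has a density $p^\vartheta(h,x,\cdot)\le C\bar p(h,x,\cdot)$. For constant paths $\vartheta$ and $\vartheta'$, we have $|p^\vartheta-p^{\vartheta'}|\le C|\vartheta-\vartheta'|^{1/4}\bar p$. The constant does not depend on $h$, $x$, or the paths.
\end{lm}

\begin{proof}
The process $\bar\xi(t)=(\xi(ht)-x)/(\sqrt h\br x)$, $0\le t\le1$, starts at zero and solves
$$d\bar\xi=\sum_k\Big(\sqrt h\,\sigma_k\bar\xi+\frac{\sigma_kx+e_k}{\br x}\Big)d\bar W_k$$
for a Brownian motion $\bar W$. This is an affine equation with uniformly bounded coefficients. Thus $\bar\xi(1)$ is uniformly bounded in every Malliavin--Sobolev space. If $\Phi$ is the Jacobian of the flow, then $\sup_t\|\Phi(t)^{\pm1}\|$ has uniformly bounded moments. The smallest eigenvalue of the Malliavin matrix of $\bar\xi(1)$ is at least
$$a_0\inf_{t\le1}\frac{\br{\xi(ht)}^2}{\br x^2}\,\|\Phi(t)\Phi(1)^{-1}\|^{-2}.$$
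All negative moments of this quantity are uniformly bounded, since $\ln\br\xi$ has bounded drift and diffusion coefficients. Under these two kinds of bounds, the integration by parts estimates \cite[Propositions 2.1.4 and 2.1.5]{Nu} show that the densities $g^\vartheta$ of $\bar\xi(1)$ form a bounded subset of the Schwartz space. This gives the first assertion.

Put $\delta=|\vartheta-\vartheta'|$. By Gronwall's inequality, the corresponding vectors $\bar\xi(1)$ differ by at most $C\delta$ in $L^2$. Their characteristic functions at $u$ therefore differ by at most
$$C\min\big(\delta|u|,\br u^{-2n-3}\big)\le C\delta^{1/2}\br u^{-n-1}.$$
Fourier inversion gives $|g^\vartheta-g^{\vartheta'}|\le C\delta^{1/2}$. Also, $|g^\vartheta-g^{\vartheta'}|(y)\le C\br y^{-2n-2}$. The geometric mean of these two bounds gives the second assertion.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma {\rm\ref{lm:op}}]
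Part (i) is the usual quadratic form bound; compare \cite{Wu}. Let $\|g\|=1$ in $L^2(\nu)$ and $g_0=g-\sum_i\nu_ig_i$. Since $f$ has mean zero,
$$(g,\hat Qg+\theta fg)\le-\gamma\|g_0\|^2+\theta(2\|g_0\|+\|g_0\|^2)\le-\frac\gamma2\|g_0\|^2+2\theta\|g_0\|\le\frac{2\theta^2}\gamma.$$
Now differentiate $\|\Pi_tg\|^2$.

For (ii), note that a generator in $\QQ$ satisfies
\begin{equation}\label{sums}
\sum_{j\ne i}q_{ij}\le M,\qquad\sum_{i\ne j}\nu_iq_{ij}=\nu_jq_j\le M\nu_j.
\end{equation}
By the Cauchy--Schwarz inequality, its off-diagonal part has norm at most $M$ on $L^2(\nu)$. In case (a), let $K_k$ be the off-diagonal part of $Q_k$. In case (b), let $K_k$ be the constant matrix $M\min(1,\nu_j/\nu_i)$, which dominates every $q_{ij}(\phi)$ by \eqref{sums}. It is unitarily equivalent to the symmetric matrix $M\min(\nu_i/\nu_j,\nu_j/\nu_i)^{1/2}$ on $\ell^2$. By (b), the row sums of the latter are at most $C\sum_{l\in\mathbb Z}2^{-|l|/2}$, so it is a bounded operator.
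\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:loc}}]
Let $\bar\eta=1+\sup\eta$ and $T_1=2+r+2\bar\eta$. For a large constant $k$, let $\PP'$ be the Girsanov transform on $[0,T_1]$ that changes the drift to $-kx$. The Girsanov integrand is bounded by Assumption \ref{a1}, and the jump intensities are unchanged.

Write $X(t)=e^{-kt}X(0)+N(t)$, so that $dN=-kNdt+\sigma dW'$. Let $\varrho$ be the first time that $|N|=R_0/2$. Before $\varrho$, the matrix $\sigma$ is bounded independently of $k$. It\^o's formula for $|N|^4$ and then for $|N|^2$ gives
$$(R_0/2)^4\,\PP'\{\varrho\le T_1\}\le C\,\E'\int_0^{\varrho\wedge T_1}|N|^2dt\le\frac{C'T_1}k.$$
So for large $k$ we have $|X|\le R_0$ on $[1,T_1]$ with $\PP'$-probability at least $1-e^{-M}/4$.

Let $\zeta$ be the first time after $1+r$ at which $\alpha(t)\in F$ or $\|X_t\|>R_0$. Assumption \ref{a3} and Dynkin's formula give $\E'(\zeta\wedge T_1)\le1+r+\bar\eta$. Hence $\PP'\{\zeta\le T_1-1\}\ge1/2$. Given this event, there is no jump in $(\zeta,\zeta+1]$ with probability at least $e^{-M}$. The event in the lemma therefore has $\PP'$-probability at least $e^{-M}/4$. Since $\E(d\PP'/d\PP)^2$ is bounded uniformly in $(\phi,i)$, the Cauchy--Schwarz inequality gives $p_1$.
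\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:code}}]
The values of $X$ at the nonpositive points of $\Sigma$ are fixed by $\phi$. Let $s_1<s_2<\cdots$ be the positive points, and put $s_0=0$. Assign each \emph{step} $(s_{j-1},s_j)$ to the least $l$ with $s_j\in t_l+S_{m_l}$. At most $m_l$ steps are assigned to $l$. Write $h=s_j-s_{j-1}$ and $J_l=J(t_l)$.

Call a step \emph{long} if $h>1$ and \emph{short} otherwise. Call it \emph{quiet} if it is short and contains no jump of $\Gamma$. A short step assigned to $l$, or the last unit of time of a long one, lies in $[t_l-r-1,t_l]$, where the drift is zero. Among the steps assigned to $l$, at most $r+1$ are long, and at most $J_l$ are short but not quiet.

\emph{One step.} Choose an $m_l^{-4}$-net $\Theta_l\subset\Theta$ such that the alphabet $\mathcal A_l=\Theta_l\cup\{*\}$ has at most $m_l^{C}$ letters. To a quiet step assigned to $l$, attach the point $w\in\Theta_l$ nearest to the value of $\vartheta(\alpha)$ on that step, breaking ties by a fixed rule. To every other step attach $*$. We bound the conditional density of $X(s_j)$, given the past and $X(s_{j-1})=x$, by a multiple of a probability density that depends only on $x$, the step, and its letter.

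On a quiet step, Lemma \ref{lm:dens} gives the bound $p^w+(C/m_l)\bar p$, whose mass is $1+C/m_l$. On any other short step, it gives $C\bar p$.

On a long step, let $k^*=\lfloor\ln\br{X(s_j-1)}\rfloor$. Since $\ln\br X$ has bounded drift and diffusion coefficients, $1+(k^*-\ln\br x)^2$ has conditional mean at most $Ch^2$. Apply Markov's inequality to each event $\{k^*=k\}$, and Lemma \ref{lm:dens} to the last unit of time. The conditional density at $y$ is then at most
$$Ch^2\sum_{k\ge0}\frac{e^{-kn}\br{e^{-k}y}^{-n-1}}{1+(k-\ln\br x)^2}.$$
The integral of the sum is bounded uniformly in $x$, and $h^2\le C_\delta e^{\delta h}$.

\emph{All steps.} Let $\mathbf w$ be any assignment of letters to the steps, with letters from $\mathcal A_l$ on the steps assigned to $l$. Let $\mu_{\mathbf w}$ be the probability measure obtained by composing the corresponding normalized kernels, where the letter is ignored on long steps. For the assignment $\mathbf w(\Gamma)$ described above, multiplication of the one-step bounds gives
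\begin{equation}\label{word}
\widetilde\PP^\Gamma\{X|_\Sigma\in\cdot\}\le e^{\delta T}\prod_lC_\delta^{1+J_l}\;\mu_{\mathbf w(\Gamma)}.
\end{equation}
Here we used $(1+C/m_l)^{m_l}\le e^C$ and enlarged $C_\delta$.

\emph{The mixture.} Draw a random assignment $\mathbf w$ as follows, independently for each $l$. The first step assigned to $l$ receives a uniform letter of $\mathcal A_l$. Each later one receives a fresh uniform letter with probability $1/m_l$, and otherwise repeats the preceding letter. Let $\mu$ be the average of $\mu_{\mathbf w}$. It depends only on $\phi$ and $(t_l,m_l)_{l\le L}$.

In $\mathbf w(\Gamma)$, the letters of the steps assigned to $l$ change at most $2(r+1)+3J_l$ times. Indeed, a step that is not quiet accounts for at most two changes, and a change between two quiet steps requires a jump in $[t_l-r,t_l)$. Since $(1-1/m_l)^{m_l}\ge1/4$, the probability of drawing $\mathbf w(\Gamma)$ is at least
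$$\prod_l\tfrac14\,(m_l\,\#\mathcal A_l)^{-(2r+3+3J_l)}\ge\prod_lm_l^{-C(1+J_l)}.$$
Thus $\mu_{\mathbf w(\Gamma)}\le\prod_lm_l^{C(1+J_l)}\mu$. Together with \eqref{word} and $m_l\ge2$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:rv}}]
For $s\in[t-r,t]$, let $s'$ be the last grid point not after $s$. By It\^o's formula,
$$r\hat v_k(X_t)-\int_{t-r}^tv_{\alpha(s)}ds=2\int_{t-r}^t\big(Y(s)-Y(s')\big)dY(s).$$
The drift in \eqref{Y} is bounded by $7$, and $v_i\le2$. Hence $\E[(Y(s)-Y(s'))^2\mid\F_{t-r}]\le C32^{-k}$, with $C$ depending only on $r$. Apply the Cauchy--Schwarz inequality to the drift part of the integral and the It\^o isometry to its martingale part.
\end{proof}

\end{document}
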